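\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\tran}{\mathsf{T}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\nid}{N_{i\cdot}}
\newcommand{\ndj}{N_{\cdot j}}
\DeclareMathOperator{\spr}{spr}

\title{A counting bound for the relaxation time of a collapsed Gibbs sampler for crossed random effects models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh and Zhong proved that a collapsed Gibbs sampler for two crossed random effects has bounded relaxation time in three regimes of random missingness. We give one short, elementary proof for all three. A comparison of two sums of squares bounds the relaxation time by a ratio of counts in the observation matrix, and the scalar Chernoff bound controls these counts. No random matrix theory is needed. The proof also improves the constants, and removes both the upper limit on inhomogeneity and the almost balancedness assumption.
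\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we give a simpler proof of the main results of Ghosh and Zhong \cite{GZ} on collapsed Gibbs sampling with missing data. The proof rests on an inequality that holds for every design in which any two columns are observed together at least once:
\[
\trel\le\max\Bigl\{1,\ \frac{(\text{largest row count})\times(\text{largest column count})}{(\text{number of columns})\times(\text{fewest rows shared by two columns})}\Bigr\}.
\]
The conditions imposed in \cite{GZ} on the numbers of rows and columns make any two columns share many rows, and the right side is then easy to estimate. The whole argument is in Sect.~\ref{sec:relax}, \ref{sec:prep} and \ref{sec:main}.

\subsection{Crossed random effects models}\label{sec:model}

We work with the two-factor model
\begin{equation}
Y_{ij}=\mu+a_i+b_j+e_{ij},\qquad 1\le i\le R,\quad 1\le j\le C.
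\end{equation}
The variables $a_i\sim\mathcal N(0,\sigma_1^2)$, $b_j\sim\mathcal N(0,\sigma_2^2)$ and $e_{ij}\sim\mathcal N(0,\sigma_E^2)$ are independent, their variances are known and positive, and $\mu$ has a flat prior. (In \cite{GZ}, $\mu,a,b$ are written $a^{(0)},a^{(1)},a^{(2)}$.) We set $\lambda_A=\sigma_E^2/\sigma_1^2$ and $\lambda_B=\sigma_E^2/\sigma_2^2$. In a ratings table, rows are customers and columns are products.

The plain Gibbs sampler for this model slows down as the table grows \cite{GO}. Papaspiliopoulos et al.\ \cite{PRZ} proposed integrating out $\mu$. For designs with equal row counts and equal column counts, they expressed the resulting rate through a random walk on the observed cells. Ghosh et al.\ \cite{GHO} treated the related backfitting iteration under mildly inhomogeneous random missingness. Ghosh and Zhong \cite{GZ} then bounded the relaxation time of the collapsed sampler in the three regimes recalled in Corollary~\ref{cor:GZ} below.

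Other work has used the spectra of random bipartite graphs to study this sampler \cite{PSZ} and variational inference \cite{GPZ}, both for balanced designs, and to study conjugate gradient methods \cite{PPZ}. We know of no earlier proof of the results of \cite{GZ} other than the original one.

\subsection{Missingness mechanism}\label{sec:missing}

Let $Z_{ij}\in\{0,1\}$ indicate whether $Y_{ij}$ is observed. The row counts, column counts and co-observation counts are
\[
\nid=\sum_j Z_{ij},\qquad \ndj=\sum_i Z_{ij},\qquad N_{jk}=\sum_i Z_{ij}Z_{ik}\quad(j\ne k).
\]
Only three statistics of $Z$ enter the main proof:
\begin{equation}\label{eq:rcm}
r=\max_i\nid,\qquad c=\max_j\ndj,\qquad m=\min_{j\ne k}N_{jk}.
\end{equation}

The sampler runs with $Z$ held fixed, and all our probability statements refer to the draw of $Z$. As in \cite{GHO,GZ}, a parameter $S\to\infty$ measures the size of the problem, and
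\[
R=\lceil S^{\rho}\rceil,\qquad C=\lceil S^{\kappa}\rceil,\qquad \rho,\kappa\in(0,1).
\]
The $Z_{ij}$ are independent Bernoulli variables whose means $p_{ij}$ satisfy
\begin{equation}\label{eq:model}
p\le p_{ij}\le\gamma p,\qquad p=\frac{\alpha S}{RC},
\end{equation}
for constants $\alpha>0$ and $\gamma\ge1$.

\subsection{Collapsed Gibbs sampling}\label{sec:cgs}

The collapsed sampler of \cite{PRZ} is the two-block Gibbs sampler for the marginal posterior of $(a,b)$. A sweep draws $a$ from $\mathcal L(a\mid b,y)$ and then $b$ from $\mathcal L(b\mid a,y)$, where $y$ denotes the observed data. Its relaxation time $\trel$ is the reciprocal of one minus its geometric rate of convergence. If nothing is observed, the posterior is improper and we put $\trel=\infty$.

We will not need the explicit conditional distributions. It is enough to know that the posterior of $(\mu,a,b)$ is Gaussian, and that the quadratic part of its negative log density is $H/(2\sigma_E^2)$, where
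\begin{equation}\label{eq:H}
H(\mu,a,b)=\sum_{i,j}Z_{ij}(\mu+a_i+b_j)^2+\lambda_A\|a\|^2+\lambda_B\|b\|^2 .
\end{equation}
This form is positive definite as soon as $Z\ne0$.

\subsection{Main results}\label{sec:results}

The results of \cite{GZ} assume both of the inequalities
\begin{equation}\label{eq:regime}
\kappa+\tfrac12\rho<1,\qquad \rho+\tfrac12\kappa<1.
\end{equation}
Our main theorem needs only one of them.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:model} and at least one of the inequalities in \eqref{eq:regime}. Then for every $\delta>0$,
\[
\lim_{S\to\infty}\Prob(\trel\le\gamma^2+\delta)=1.
\]
The variances $\sigma_1^2,\sigma_2^2,\sigma_E^2$ may depend on $S$ in any way.
\end{theorem}
\begin{proof}
See Sect.~\ref{sec:main}, which combines Proposition~\ref{prop:count} with Lemma~\ref{lem:chernoff}.
\end{proof}

The three main theorems of \cite{GZ} are special cases.

\begin{corollary}[{\cite[Theorems 1.1--1.3]{GZ}}]\label{cor:GZ}
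Assume \eqref{eq:regime}, and suppose that one of the following holds for all $i,j$, with $\Upsilon$ independent of $S$:
\begin{enumerate}
\item[(i)] $p_{ij}=\frac{S}{RC}$;
\item[(ii)] $\frac{S}{RC}\le p_{ij}\le\frac{\Upsilon S}{RC}$, where $1\le\Upsilon\le1.52$;
\item[(iii)] $\frac{S}{\Upsilon RC}\le p_{ij}\le\frac{\Upsilon S}{RC}$, where $\Upsilon\ge1$, and the row and column sums of $(p_{ij})$ are uniformly $(1+o(1))\frac SR$ and $(1+o(1))\frac SC$, respectively.
\end{enumerate}
Then $\Prob(\trel\le\xi)\to1$ for some constant $\xi$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $(\alpha,\gamma)$ equal to $(1,1)$, $(1,\Upsilon)$ and $(\Upsilon^{-1},\Upsilon^2)$, respectively.
\end{proof}

\begin{remark}
Neither the limit $1.52$ in (ii) nor the condition on the sums in (iii) is used. In case (ii) with $\Upsilon=1.52$ we may take $\xi=2.32$, whereas \cite[Theorem 3.2]{GZ} gives about $70$. The finer statements \cite[Theorems 3.1--3.3]{GZ} about the autoregression matrix are recovered in Sect.~\ref{sec:matrix}.
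\end{remark}

Our second result is a supplement, and plays no part in the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:GZ}. It shows that \eqref{eq:regime} can be dropped altogether if one is willing to quote a matrix concentration inequality. The simulations in \cite[Sect.~4]{GZ} had suggested that this condition might be unnecessary.

\begin{theorem}\label{thm:all}
Under \eqref{eq:model}, the conclusion of Theorem~\ref{thm:main} holds for all $\rho,\kappa\in(0,1)$.
\end{theorem}
\begin{proof}
See Sect.~\ref{sec:all}.
\end{proof}

The proof in \cite{GZ} computes the autoregression matrix explicitly. In the inhomogeneous regimes, it replaces eight factors one at a time by deterministic approximations, using Lata{\l}a's bound \cite{Latala} for $\|Z-\E Z\|_2$. It then bounds the norm of the resulting product, where the centering terms produce the restrictions in (ii) and (iii). We avoid all of these approximations by writing $\trel$ as a ratio of two minima of $H$. The intercept and the shrinkage are then handled by dropping a nonnegative term and enlarging the set over which we minimize. What remains is a sum of squares with nonnegative coefficients, which can be bounded below term by term.

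The ingredients have earlier sources. The closest is Step 2 in the proofs of \cite[Theorems 3.2 and 3.3]{GZ}, which bounds below the coefficients of a Dirichlet form built from $\E Z$. We apply that idea to $Z$ itself. It is an instance of comparison of Dirichlet forms \cite{DS}, and a quadratic analogue of Doeblin's condition. Proposition~\ref{prop:ratio} is a Gaussian form of the classical link between two-block Gibbs samplers and maximal correlation \cite{LWK,RS}. Eliminating one factor to obtain a graph Laplacian on the levels of the other is standard for block designs \cite{BC} and for two-way fixed effects regression \cite{JW}. The counts $N_{jk}$ also appear in the backfitting analysis of \cite{GHO}.

Sect.~\ref{sec:relax} proves the deterministic bound. Sect.~\ref{sec:random} applies it to random designs and gives the supplementary results. Sect.~\ref{sec:conclusion} concludes.

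\section{Relaxation time and autoregression matrix}\label{sec:relax}

Throughout this section, $Z\ne0$ is fixed and $C\ge2$. We write $\spr(A)$ for the spectral radius of a matrix $A$.

Define $B_1,B_2$ by $\E(a\mid b,y)=B_1b+\text{const}$ and $\E(b\mid a,y)=B_2a+\text{const}$. The matrix $M=B_2B_1$ is the autoregression matrix studied in \cite{GZ}. Like \cite{GZ}, we start from the theorem of Roberts and Sahu \cite[Theorem 1]{RS}: if a deterministic-scan Gibbs sampler has a nondegenerate Gaussian target, and one sweep from $x$ has mean $Bx+\text{const}$, then its rate of convergence is $\spr(B)$. Here $B=\bigl(\begin{smallmatrix}0&B_1\\0&M\end{smallmatrix}\bigr)$, so
\begin{equation}\label{eq:RS}
\trel=\frac1{1-\spr(M)}.
\end{equation}
Since $\spr(B_2B_1)=\spr(B_1B_2)$, exchanging the two factors does not change $\trel$.

\begin{proposition}\label{prop:ratio}
Let $F(b)=\min_\mu H(\mu,0,b)$ and $G(b)=\min_{\mu,a}H(\mu,a,b)$. Then
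\[
\trel=\max_{b\ne0}\frac{F(b)}{G(b)}.
\]
\end{proposition}
\begin{proof}
By completing the square, integrating a variable out of a Gaussian density amounts to minimizing its quadratic form over that variable. So $(a,b)$ has posterior precision $Q/\sigma_E^2$, where $Q=\bigl(\begin{smallmatrix}Q_{11}&Q_{12}\\Q_{21}&Q_{22}\end{smallmatrix}\bigr)$ is the positive definite matrix of the form $\min_\mu H(\mu,a,b)$. It follows that $B_1=-Q_{11}^{-1}Q_{12}$ and $B_2=-Q_{22}^{-1}Q_{21}$. With $K=Q_{21}Q_{11}^{-1}Q_{12}$, we have
\[
M=Q_{22}^{-1}K,\qquad F(b)=b^\tran Q_{22}b,\qquad G(b)=b^\tran(Q_{22}-K)b.
\]
The matrix $M$ is similar to the positive semidefinite matrix $Q_{22}^{-1/2}KQ_{22}^{-1/2}$. Hence
\begin{equation}\label{eq:rayleigh}
\spr(M)=\max_{b\ne0}\frac{b^\tran Kb}{b^\tran Q_{22}b}=1-\min_{b\ne0}\frac{G(b)}{F(b)},
\end{equation}
and the claim follows from \eqref{eq:RS}.
\end{proof}

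\begin{proposition}\label{prop:count}
Let $r,c,m$ be as in \eqref{eq:rcm}. If $m>0$, then for all positive variances,
\[
\trel\le\max\Bigl\{1,\frac{rc}{Cm}\Bigr\}.
\]
\end{proposition}
\begin{proof}
Put $V(b)=\sum_{j<k}(b_j-b_k)^2$. We bound $F$ above and $G$ below in terms of $V$, using the sample variance identity
\begin{equation}\label{eq:var}
\min_t\sum_{j=1}^n(t+x_j)^2=\frac1n\sum_{1\le j<k\le n}(x_j-x_k)^2.
\end{equation}

\paragraph{Step 1} Since $\ndj\le c$ for every $j$,
\begin{equation}\label{eq:F}
F(b)-\lambda_B\|b\|^2=\min_\mu\sum_j\ndj(\mu+b_j)^2\le\frac cC\,V(b).
\end{equation}

\paragraph{Step 2} Drop the term $\lambda_A\|a\|^2$ from $H$, and minimize over $t=\mu+a_i$ separately in each row. This gives
\begin{equation}\label{eq:G}
G(b)-\lambda_B\|b\|^2\ge W(b):=\sum_i\min_t\sum_jZ_{ij}(t+b_j)^2.
\end{equation}
Apply \eqref{eq:var} to the observed cells of each nonempty row. As $\nid\le r$,
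\begin{equation}\label{eq:W}
W(b)=\sum_{i:\,\nid>0}\ \sum_{j<k}\frac{Z_{ij}Z_{ik}}{\nid}(b_j-b_k)^2
\ge\frac1r\sum_{j<k}N_{jk}(b_j-b_k)^2\ge\frac mr\,V(b).
\end{equation}

Together, \eqref{eq:F}--\eqref{eq:W} give $F\le\max\{1,rc/(Cm)\}\,G$. Now apply Proposition~\ref{prop:ratio}.
\end{proof}

\section{Analysis of the random design}\label{sec:random}

\subsection{A preparatory result}\label{sec:prep}

We recall the multiplicative Chernoff bound, with its proof.

\begin{lemma}\label{lem:chernoff}
Let $X$ be a sum of independent Bernoulli variables, let $0\le l\le\E X\le u$, and let $0<\epsilon<1$. Then
\[
\Prob\bigl(X\ge(1+\epsilon)u\bigr)\le e^{-\epsilon^2u/4},\qquad
\Prob\bigl(X\le(1-\epsilon)l\bigr)\le e^{-\epsilon^2l/4}.
\]
\end{lemma}
\begin{proof}
Independence gives $\E e^{sX}\le\exp((e^s-1)\E X)$, and $e^s-1\le s+s^2$ for $|s|\le1$. So $\E e^{sX}$ is at most $e^{(s+s^2)u}$ for $s=\epsilon/2$, and at most $e^{(s+s^2)l}$ for $s=-\epsilon/2$. Apply Markov's inequality to $e^{sX}$ in each case.
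\end{proof}

\subsection{All three regimes}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By exchanging the factors if necessary, we may assume $\kappa+\frac12\rho<1$. Each of $\nid$, $\ndj$ and $N_{jk}$ is a sum of independent Bernoulli variables, and
\begin{equation}\label{eq:means}
\E\nid\le\gamma pC,\qquad \E\ndj\le\gamma pR,\qquad \E N_{jk}\ge p^2R.
\end{equation}
Fix $\epsilon\in(0,1)$. By Lemma~\ref{lem:chernoff} and the union bound, the inequalities
\begin{equation}\label{eq:good}
r\le(1+\epsilon)\gamma pC,\qquad c\le(1+\epsilon)\gamma pR,\qquad m\ge(1-\epsilon)p^2R
\end{equation}
all hold, except with probability at most
\[
Re^{-\epsilon^2pC/4}+Ce^{-\epsilon^2pR/4}+C^2e^{-\epsilon^2p^2R/4}.
\]
This tends to $0$, because $pC\asymp S^{1-\rho}$, $pR\asymp S^{1-\kappa}$ and $p^2R\asymp S^{2-\rho-2\kappa}$ all grow as positive powers of $S$. When \eqref{eq:good} holds, Proposition~\ref{prop:count} gives
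\[
\trel\le\frac{(1+\epsilon)^2}{1-\epsilon}\,\gamma^2,
\]
which is at most $\gamma^2+\delta$ for small $\epsilon$.
\end{proof}

This completes the proof of the main theorems of \cite{GZ}.

\begin{remark}
In case (iii) of Corollary~\ref{cor:GZ}, the three bounds in \eqref{eq:means} can be replaced by $(1+o(1))\frac SR$, $(1+o(1))\frac SC$ and $(1-o(1))\frac{S^2}{\Upsilon RC^2}$. The last comes from $\E N_{jk}\ge p\sum_ip_{ij}$. The same proof then gives $\Prob(\trel\le\Upsilon+\delta)\to1$. The corresponding constant from the proof in \cite{GZ} is $16\Upsilon^2$.
\end{remark}

\subsection{Bounds on the autoregression matrix}\label{sec:matrix}

\begin{corollary}\label{cor:matrix}
Under the assumptions of Theorem~\ref{thm:main}, for every $\delta>0$,
\[
\lim_{S\to\infty}\Prob\bigl(\spr(M)\le1-\gamma^{-2}+\delta\bigr)=1.
\]
If $\gamma=1$, then also $\Prob(\|M\|_2\le\delta)\to1$.
\end{corollary}

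The second statement is \cite[Theorem 3.1]{GZ}. The first, with $\gamma=\Upsilon$, improves the bound $1-\Upsilon^{-3}+(\Upsilon-1)^2+\delta$ of \cite[Theorem 3.2]{GZ}. With $\gamma=\Upsilon^2$, it implies \cite[Theorem 3.3]{GZ}, which says that $\spr(M)$ stays bounded away from $1$ in case (iii).

\begin{proof}
The first statement follows from Theorem~\ref{thm:main} and \eqref{eq:RS}.

For the second, let $\bone\in\mathbb R^C$ be the vector of ones. Adding a multiple of $\bone$ to $b$ changes $\min_\mu H(\mu,a,b)$ only through the term $\lambda_B\|b\|^2$. Therefore $Q_{12}\bone=0$ and $Q_{22}\bone=\lambda_B\bone$. So $M\bone=0$, and the symmetric matrices $K$ and $Q_{22}$ preserve $\bone^\perp$. Let $c_0=\min_j\ndj$. For $b\perp\bone$, the equality in \eqref{eq:F} shows that
\[
(c_0+\lambda_B)\|b\|^2\le b^\tran Q_{22}b\le(c+\lambda_B)\|b\|^2,
\]
while \eqref{eq:rayleigh} gives $0\le b^\tran Kb\le\spr(M)\,b^\tran Q_{22}b$. Hence
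\[
\|M\|_2=\|Q_{22}^{-1}K\|_2\le\frac{c+\lambda_B}{c_0+\lambda_B}\,\spr(M).
\]
When $\gamma=1$, Lemma~\ref{lem:chernoff} with $\epsilon=\frac12$ and the union bound give $c\le3c_0$ with probability tending to one. The first statement finishes the proof.
\end{proof}

\subsection{The remaining exponents}\label{sec:all}

For larger $\rho$ and $\kappa$, some pairs of columns share no row. We keep \eqref{eq:F} and \eqref{eq:G}, and replace the termwise bound \eqref{eq:W} by the matrix Chernoff inequality. Matrix concentration is a standard tool for random graph Laplacians \cite{CR}; see \cite{HR} for its use in two-way ridge regression.

\begin{proposition}[{\cite[Theorem 1.1]{Tropp}}]\label{prop:tropp}
Let $L_1,\dots,L_R$ be independent random symmetric operators on a $d$-dimensional Euclidean space, with eigenvalues in $[0,1]$. If $\lambda_{\min}(\sum_i\E L_i)\ge\ell>0$ and $0<\epsilon<1$, then
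\[
\Prob\Bigl(\lambda_{\min}\Bigl(\sum_iL_i\Bigr)\le(1-\epsilon)\ell\Bigr)\le d\,e^{-\epsilon^2\ell/2}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Define symmetric operators $L_i$ on $\bone^\perp$ by
\[
b^\tran L_ib=\min_t\sum_jZ_{ij}(t+b_j)^2.
\]
They are independent, and taking $t=0$ shows that their eigenvalues lie in $[0,1]$. Let $j\ne k$. Given $Z_{ij}=Z_{ik}=1$, the mean of $\nid$ is at most $2+\gamma pC$. By Jensen's inequality, with the convention $0/0=0$,
\[
\E\,\frac{Z_{ij}Z_{ik}}{\nid}\ge\frac{p^2}{2+\gamma pC}.
\]
We have $V(b)=C\|b\|^2$ on $\bone^\perp$, so the equality in \eqref{eq:W} yields
\[
\lambda_{\min}\Bigl(\sum_i\E L_i\Bigr)\ge\ell:=\frac{p^2RC}{2+\gamma pC}\asymp S^{1-\kappa}.
\]
Fix $\epsilon\in(0,1)$. By Proposition~\ref{prop:tropp} and Lemma~\ref{lem:chernoff}, with probability tending to one we have both $W\ge(1-\epsilon)\ell V/C$ on $\bone^\perp$ and $c\le(1+\epsilon)\gamma pR$. The first inequality extends to $\mathbb R^C$, since $W$ and $V$ are unchanged by adding a multiple of $\bone$; it also forces $Z\ne0$. By \eqref{eq:F}, \eqref{eq:G} and Proposition~\ref{prop:ratio},
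\[
\trel\le\max\Bigl\{1,\frac{c}{(1-\epsilon)\ell}\Bigr\}\le\frac{1+\epsilon}{1-\epsilon}\Bigl(\gamma^2+\frac{2\gamma}{pC}\Bigr).
\]
Since $pC\to\infty$ and $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Conclusions and discussions}\label{sec:conclusion}

The three regimes of \cite{GZ} all follow from one inequality, Proposition~\ref{prop:count}, together with concentration of sums of Bernoulli variables. This proof also gives a meaning to \eqref{eq:regime}. The first inequality there says that two columns share polynomially many rows on average, and the second says the same with rows and columns exchanged. Either is enough for the elementary argument, and Theorem~\ref{thm:all} shows that the sampler needs neither.

Like those of \cite{GZ}, our results concern two factors, Gaussian errors and known variances. We do not claim that the constant $\gamma^2$ is optimal when $\gamma>1$. The bounded ratio in \eqref{eq:model} also excludes the heavy-tailed counts common in ratings data. Proposition~\ref{prop:ratio} remains exact for such designs, and may be a useful starting point for them.

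\end{document}
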